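# A SHORT PROOF OF THE MASTER THEOREM FOR ADAPTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The infinite-width limits of networks trained by Adam and related optimizers follow from the NE⊗OR⊤ Master Theorem of Littwin and Yang. Its proof combines Gaussian conditioning, a rank stability theorem, and Baranyai's theorem on hypergraphs. We give a short proof that dispenses with all three. We orthonormalize the inputs of each weight matrix in the limit only, read the matrix along the resulting directions, and replace each reading by fresh noise. This produces exactly iid copies of the limit, and undoing the replacements shows that the program stays close to them. We recover the whole theorem, including pseudo-Lipschitz nonlinearities of every tensor order, singular covariances, and the almost sure rate $n^{-1/2+\epsilon}$.

## 1 INTRODUCTION

A wide neural network applies the same random matrices, and their transposes, many times during training. Tensor Programs (Yang, 2019; 2020) describe the result by attaching a random variable to each vector in the computation. Adaptive optimizers need a further operation, because they apply a nonlinearity to each entry of a gradient matrix. Littwin & Yang (2023), henceforth LY, introduced the NE⊗OR⊤ language for this purpose. Their Master Theorem says that every scalar in such a program converges almost surely to an explicit limit, at rate $n^{-1/2+\epsilon}$ in the width $n$. The adaptive neural tangent kernel (ANTK) limit and the feature learning ($\mu$) limit are consequences.

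Much of the difficulty in the proof comes from conditioning a matrix on all its earlier uses. The conditional law contains pseudoinverses of empirical Gram matrices, and these are discontinuous where the rank drops. LY therefore carry five statements through their induction, separate regular vectors from vanishing ones, and import a rank stability theorem. Averages over several indices require another argument, based on Baranyai's theorem.

**Key Technical Contribution:** We keep the law of each matrix fixed throughout the proof. After reading a Gaussian matrix in one direction, we resample it in that direction, so that it is again Gaussian and independent of all readings. The next direction is then arbitrary, and in particular need not be orthogonal to the earlier ones. This lets us choose the directions by Gram–Schmidt in the limit, with coefficients that are deterministic and independent of $n$. The proof of the Master Theorem never inverts or factors a random matrix.

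**Our Contributions:**

1. We give a self-contained proof of the Master Theorem of LY. Apart from elementary probability, it uses only the standard bound on the norm of a Gaussian matrix.
2. We deduce the ANTK and $\mu$ limits of LY, allowing memory and minibatches. The ANTK limit follows from the mean value theorem.

**Paper Organization:** Section 2 discusses earlier proofs and Section 3 fixes notation. Section 4 states the two limits for MLPs. Section 5 states the Master Theorem, and Section 6 outlines the argument. Complete proofs are in the appendix. Theorems 4.1, 4.2 and 5.4 keep the numbers they have in LY.

## 2 RELATED WORK

Gaussian conditioning was developed by Bolthausen (2014) and Bayati & Montanari (2011), and applied to general programs by Yang (2019; 2020). Singular covariances can be handled by rank stability (Yang, 2020), or by a perturbation that is removed after the limit (Berthier et al., 2020). The second method does not by itself give a rate. The idea of comparing a program with iid rows, up to an error of norm $n^{o(1)}$, is due to LY. Their expanded paper (Yang & Littwin, 2023) is the source of our $\tilde O$ notation and of the view of a limiting matrix as an operator. It also treats non-Gaussian matrices, which we do not.

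The closest argument to ours is that of Reeves (2025). He uses auxiliary noise to extract a comparison process with the exact limiting law from a symmetric Gaussian matrix, and then applies a stability estimate. We follow this outline. His construction orthogonalizes the inputs in $\mathbb R^n$ and corrects the outputs using a second Gaussian matrix. His bounds assume Lipschitz maps and a positive definite covariance, and neither assumption holds for general programs. The one-step identity (11) below underlies the Householder Dice algorithm of Lu (2021), and related decompositions appear in Li & Wei (2022) and Chen et al. (2026). These works also orthogonalize in $\mathbb R^n$. Our simplification is to drop that step and replace it with the backward induction in Lemma A.6.

Agazzi et al. (2026) and Mosig García (2026) obtain Wasserstein bounds with no $n^\epsilon$ loss for smaller classes: forward programs and nondegenerate forward–backward programs, respectively. Our treatment of multiple averages is a version of the projection argument of Hoeffding (1948). Our derivation of the ANTK limit uses the usual linearization idea (Lee et al., 2019).

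## 3 PRELIMINARIES

**Orders of Magnitude:** For random variables indexed by $n$, write $A=\tilde O(n^c)$ if $n^{-c-\epsilon}A\to0$ almost surely for every $\epsilon>0$. Such bounds can be added and multiplied. For vectors in $\mathbb R^n$, write
$$u\approx u'\quad\text{if}\quad\|u-u'\|=\tilde O(1),$$
where $\|\cdot\|$ is the unnormalized Euclidean norm. We assume nothing about the dependence between different widths.

**Pseudo-Lipschitz Functions:** A function $\psi$ is pseudo-Lipschitz if, for some $C,d$,
$$|\psi(z)-\psi(z')|\le C\|z-z'\|(1+\|z\|^d+\|z'\|^d).$$
These functions grow at most polynomially, and are closed under sums, products and composition.

**Gaussian Matrices:** Call an $n\times n$ matrix *normalized Gaussian* if its entries are iid $\mathcal N(0,1/n)$. Such a matrix satisfies $\mathbb P(\|W\|_{\rm op}>3)\le2e^{-n/2}$ (Vershynin, 2012, Corollary 5.35). By Borel–Cantelli,
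$$\|W\|_{\rm op}=\tilde O(1).\tag{1}$$

**Representing Random Variables via Vectors:** Let $\omega$ be a random vector of fixed dimension with all moments finite. For each $n$, let $\omega_1,\dots,\omega_n$ be iid copies. Call $F$ *tame* if it is a polynomially bounded Borel function of $\omega$. For tame $F,G$, put
$$[F]=(F(\omega_1),\dots,F(\omega_n))^\top,\qquad\langle F,G\rangle=\mathbb E\,FG.$$
The map $F\mapsto[F]$ is linear. If $F=G$ almost surely, then almost surely $[F]=[G]$ for all $n$.

**MLPs and Adaptive Optimizers:** Fix a finite set $\mathcal X$ of training and test inputs, and a differentiable activation $\phi$ with pseudo-Lipschitz derivative. The forward and backward passes on $\xi\in\mathcal X$ are
$$h^1=W^1\xi,\quad x^l=\phi(h^l),\quad h^l=W^lx^{l-1},\quad f=n^{-a}v^\top x^L,$$
$$dh^L=v\odot\phi'(h^L),\quad dh^l=\phi'(h^l)\odot W^{l+1\top}dh^{l+1}.$$
At initialization, $W^1$ and $v$ have iid standard Gaussian entries, $W^2,\dots,W^L$ are normalized Gaussian, and all are independent. Let $\chi_t=\nabla\mathcal L_t(f_t)$, where the loss $\mathcal L_t:\mathbb R^{\mathcal X}\to\mathbb R$ has pseudo-Lipschitz gradient. Layers $2\le l\le L$ are trained by
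$$W^l_{t+1}=W^l_t-n^{a-2}Q_t(G^l_0,\dots,G^l_t),\qquad G^l_s=\sum_{\xi\in\mathcal X}\chi_s(\xi)\,dh^l_s(\xi)\,x^{l-1}_s(\xi)^\top,\tag{2}$$
where $Q_t$ is pseudo-Lipschitz and acts entrywise. The ANTK parameterization of LY corresponds to $a=1/2$, and their $\mu$ parameterization to $a=1$.

## 4 ADAPTIVE OPTIMIZATION OF AN MLP

In this section, $Z^y$ is the limiting coordinate of the vector $y$, as constructed in Definition 5.3, and $\mathring\chi_t=\nabla\mathcal L_t(\mathring f_t)$. Both theorems are proved in Appendix B.

### 4.1 THE ANTK LIMIT

When $a=1/2$, the initial output stays random as $n\to\infty$. LY fix it by conditioning the readout $v$. More generally, we allow $v$ to be replaced by any $v'\approx v$ for which $f_0=\mathring f_0+\tilde O(n^{-1/2})$, with $\mathring f_0$ deterministic.

**Theorem 4.1.** *In this setting, $f_t(\xi)=\mathring f_t(\xi)+\tilde O(n^{-1/2})$ for all $t,\xi$, where*
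$$\mathring f_{t+1}(\xi)=\mathring f_t(\xi)-\sum_{l=2}^L\mathbb E\big[Z^{dh^l(\xi)}Q_t(\Gamma^l_0,\dots,\Gamma^l_t)Z^{x^{l-1}(\xi)}\big].\tag{3}$$
*Here $\Gamma^l_s=\sum_{\xi'}\mathring\chi_s(\xi')Z^{dh^l(\xi')}Z^{x^{l-1}(\xi')}$, and all $Z$ variables are those of the initial network.*

### 4.2 FEATURE LEARNING WITH THE $\mu$ PARAMETERIZATION

**Theorem 4.2.** *Let $a=1$ and $L=2$. Then $f_t(\xi)=\mathring f_t(\xi)+\tilde O(n^{-1/2})$ for all $t,\xi$, where $\mathring f_t(\xi)=\mathbb E[Z^v\phi(Z^{h^2_t(\xi)})]$, $\mathring f_0=0$, and*
$$Z^{h^2_{t+1}(\xi)}=Z^{h^2_t(\xi)}-\mathbb E_{x^1}\big[Q_t(\Gamma_0,\dots,\Gamma_t)Z^{x^1(\xi)}\big].\tag{4}$$
*Here $\Gamma_s=\sum_{\xi'}\mathring\chi_s(\xi')Z^v\phi'(Z^{h^2_s(\xi')})Z^{x^1(\xi')}$, and $\mathbb E_{x^1}$ integrates over the family $(Z^{x^1(\xi')})_{\xi'}$ only.*

## 5 TENSOR PROGRAMS FOR ADAPTIVE OPTIMIZERS

### 5.1 NE⊗OR⊤ PROGRAMS

**Definition 5.1.** A program starts from finite sets $\mathcal W$ of $n\times n$ matrices, $\mathcal V$ of vectors in $\mathbb R^n$, and $\mathcal C$ of scalars. It consists of finitely many lines, which do not depend on $n$. Let $\boldsymbol x$ be a tuple of earlier vectors, $\boldsymbol x_\alpha$ the tuple of their $\alpha$th coordinates, $\Theta$ a tuple of earlier scalars, and $r\ge0$. Each line has one of three forms.

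- **TENSOR** creates the vector $x_\alpha=n^{-r}\sum_{\beta_1,\dots,\beta_r=1}^n\psi(\boldsymbol x_\alpha,\boldsymbol x_{\beta_1},\dots,\boldsymbol x_{\beta_r};\Theta)$.
- **TENSORMOMENT** creates the scalar $\theta=n^{-r-1}\sum_{\alpha,\beta_1,\dots,\beta_r=1}^n\psi(\boldsymbol x_\alpha,\boldsymbol x_{\beta_1},\dots,\boldsymbol x_{\beta_r};\Theta)$.
- **MATMUL** creates $My$, where $y$ is an earlier vector and $M$ is $W$ or $W^\top$ for some $W\in\mathcal W$.

We call $M$ the *symbol* of the line. Thus $W$ and $W^\top$ are different symbols, each the transpose of the other.

**Setup 5.2.** Each $W\in\mathcal W$ has iid $\mathcal N(0,\sigma_W^2/n)$ entries. The rows $(x_\alpha)_{x\in\mathcal V}$ are iid copies of a random vector $Z^{\mathcal V}$ with all moments finite. The matrices are independent of each other and of $\mathcal V$. Each $\theta\in\mathcal C$ satisfies $\theta=\mathring\theta+\tilde O(n^{-1/2})$ for a constant $\mathring\theta$.

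LY take $Z^{\mathcal V}$ to be Gaussian, which we will not need. The initial scalars may depend on the matrices and vectors.

### 5.2 THE MASTER THEOREM

**Definition 5.3.** Starting from Setup 5.2, define $Z^x$ and $\mathring\theta$ line by line.

- **ZTENSOR.** Set $Z^x=\bar\psi(Z^{\boldsymbol x})$. Here $\bar\psi(z)=\mathbb E\,\psi(z,Z^{\boldsymbol x}_1,\dots,Z^{\boldsymbol x}_r;\mathring\Theta)$, and the $Z^{\boldsymbol x}_i$ are iid copies of $Z^{\boldsymbol x}$.
- **ZTENSORMOMENT.** Set $\mathring\theta=\mathbb E\,\bar\psi(Z^{\boldsymbol x})$.
- **ZMATMUL.** Set $Z^{My}=\hat Z^{My}+\dot Z^{My}$. For each symbol $M\in\{W,W^\top\}$, the $\hat Z^{My}$ form a centered Gaussian family with $\mathbb E\,\hat Z^{My}\hat Z^{My'}=\sigma_W^2\,\mathbb E\,Z^yZ^{y'}$. These families and $Z^{\mathcal V}$ are mutually independent. Let $M^\top u^1,\dots,M^\top u^m$ be the lines of symbol $M^\top$ introduced no later than $y$. With column vectors $U=(Z^{u^i})_i$ and $\hat U=(\hat Z^{M^\top u^i})_i$, and $+$ denoting the pseudoinverse, set
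$$\dot Z^{My}=U^\top(\mathbb E\,UU^\top)^+\,\mathbb E[\hat UZ^y].\tag{5}$$

Formula (5) is the general definition of $\dot Z$ in Remark A.2 of LY. When $Z^y$ is differentiable in $\hat U$, Stein's lemma gives $\mathbb E[\hat UZ^y]=\sigma_W^2\,\mathbb E[UU^\top]\,\mathbb E\nabla_{\hat U}Z^y$. Since $U$ lies almost surely in the range of $\mathbb E\,UU^\top$, (5) then equals their derivative formula $\sigma_W^2U^\top\mathbb E\nabla_{\hat U}Z^y$.

**Theorem 5.4** (Master Theorem of LY). *Consider a program with pseudo-Lipschitz nonlinearities, initialized as in Setup 5.2.*

1. *For all tuples $\boldsymbol x$ and $\Theta$ in the program, all $r\ge0$, and all pseudo-Lipschitz $\psi$,*
$$\frac1{n^{r+1}}\sum_{\beta_0,\dots,\beta_r=1}^n\psi(\boldsymbol x_{\beta_0},\dots,\boldsymbol x_{\beta_r};\Theta)\xrightarrow{\rm a.s.}\mathbb E\,\psi(Z^{\boldsymbol x}_0,\dots,Z^{\boldsymbol x}_r;\mathring\Theta),$$
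*where the $Z^{\boldsymbol x}_i$ are iid copies of $Z^{\boldsymbol x}$.*
2. *Every scalar in the program satisfies $n^{1-p}(\theta-\mathring\theta)^2\xrightarrow{\rm a.s.}0$ for all $p>0$.*

## 6 PROOF SKETCH

We construct iid copies of the limit on the same probability space as the program, and prove $x\approx[Z^x]$ for every vector $x$.

**Core Insight:** If $M$ is normalized Gaussian and $q$ is an independent unit vector, then $\sqrt nMq$ is a standard Gaussian vector. Record it, and resample the action of $M$ on $q$. The new matrix is normalized Gaussian and independent of the record. The operation can therefore be repeated, from either side and in any direction determined by the earlier records.

**Part 1:** For each symbol, orthonormalize its limiting inputs in $L^2$, skipping the dependent ones. Read and resample along the vectors $[e_k]$ of the resulting variables $e_k$. The records supply the iid copies. To find how the original matrix acts on $[e_k]$, undo the earlier resamplings in reverse order. Those on the same side have negligible effect, by orthogonality in $L^2$. Each one on the opposite side contributes one term of $\dot Z$.

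**Part 2:** The relation $x\approx[Z^x]$ survives every line. For MATMUL, this follows from Part 1 and (1). For the nonlinear instructions, the relation itself makes all coordinates $\tilde O(1)$, so $\psi$ acts with Lipschitz constant $\tilde O(1)$. The remaining averages are over iid rows, and we replace them by expectations one index at a time.

A dependent input needs no separate treatment. Its limit is a fixed linear combination of the $e_k$, and the same identity holds exactly for the iid copies.

## 7 CONCLUSION

The Master Theorem for adaptive optimization follows from rank-one resampling and a moment bound for iid sums. Because orthogonalization is done only in the limit, singular and nonsingular programs have the same proof and the same rate.

## REFERENCES

A. Agazzi, E. Mosig García, and D. Trevisan. Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290, 2026.

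M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 9, 2020.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

Y. Chen, Y. Shen, and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

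E. Littwin and G. Yang. Adaptive optimization in the ∞-width limit. *ICLR*, 2023.

Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464, 2021.

E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685, 2020.

G. Yang and E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

---

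**Appendix organization** Appendix A contains the entire proof of Theorem 5.4. Appendix B applies it to MLPs.

## A FULL PROOF OF THEOREM 5.4

We may assume that every $\sigma_W=1$. Indeed, write $W=\sigma_W\tilde W$ with $\tilde W$ normalized Gaussian (sampled independently if $\sigma_W=0$), and replace each line $My$ by $\tilde M(\sigma_Wy)$. This changes neither the computed values nor the limits in Definition 5.3.

### A.1 INDUCTION HYPOTHESIS

Lemma A.4 expresses every $Z^x$ as a tame function of one random vector $\omega$, and Lemma A.5 constructs iid copies of $\omega$. For these copies, we show that every vector and scalar in the program satisfies
$$x\approx[Z^x],\qquad\theta=\mathring\theta+\tilde O(n^{-1/2}).\tag{IH}$$

### A.2 HELPER LEMMAS

The first three lemmas hold for any iid rows $\omega_\alpha$ as in Section 3.

**Lemma A.1.** *Suppose that for each $n$ we have polynomially many random variables $A_{n,i}$, and that $\sup_{n,i}\mathbb E|A_{n,i}|^p<\infty$ for every $p\ge1$. Then $\max_i|A_{n,i}|=\tilde O(1)$. In particular, $\|[F]\|_\infty=\tilde O(1)$ and $\|[F]\|=\tilde O(\sqrt n)$ for tame $F$.*

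*Proof.* If there are $O(n^c)$ variables, Markov's inequality gives $\mathbb P(\max_i|A_{n,i}|>n^\epsilon)\le C_pn^{c-p\epsilon}$. This is summable for large $p$. Apply Borel–Cantelli for each $\epsilon>0$. ∎

**Lemma A.2.** *Let $H$ be a polynomially bounded Borel function of $r+1$ rows. Let $H_j$ be the function of $j+1$ rows obtained by integrating each of the last $r-j$ arguments against the law of $\omega$. Then*
$$\max_\alpha\Big|n^{-r}\sum_{\beta_1,\dots,\beta_r}H(\omega_\alpha,\omega_{\beta_1},\dots,\omega_{\beta_r})-H_0(\omega_\alpha)\Big|=\tilde O(n^{-1/2}).$$
*In particular, for tame $F,G$,*
$$[F]^\top[G]=n\langle F,G\rangle+\tilde O(\sqrt n).\tag{6}$$

*Proof.* Fix $1\le j\le r$ and a tuple $\gamma=(\alpha,\beta_1,\dots,\beta_{j-1})$, with corresponding rows $\omega_\gamma$. Put
$$D_\beta=H_j(\omega_\gamma,\omega_\beta)-H_{j-1}(\omega_\gamma),\qquad S_\gamma=n^{-1/2}\sum_{\beta=1}^nD_\beta.$$
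Each moment of $D_\beta$ is bounded uniformly in $n,\gamma,\beta$. At most $r$ indices $\beta$ occur in $\gamma$. Given $\omega_\gamma$, the other $D_\beta$ are independent and centered. In the $2p$th power of their sum, a monomial therefore has mean zero unless each of its indices is repeated. This leaves $O(n^p)$ monomials, each of bounded mean by Hölder's inequality.

Hence every moment of $S_\gamma$ is uniformly bounded, and $\max_\gamma|S_\gamma|=\tilde O(1)$ by Lemma A.1. Replacing the average of $H_j$ over $\beta_j$ by $H_{j-1}$ thus costs $\tilde O(n^{-1/2})$, uniformly in the other indices. Do this for $j=r,\dots,1$. For (6), take $r=1$ and $H(w,w')=F(w')G(w')$. ∎

**Lemma A.3.** *Suppose $\boldsymbol x=(x^i)_i$ satisfies $x^i\approx[F_i]$ for a tuple $\boldsymbol F=(F_i)_i$ of tame variables, and $\Theta=\mathring\Theta+\tilde O(n^{-1/2})$ with $\mathring\Theta$ constant. Let $\psi$ be pseudo-Lipschitz, and define $\bar\psi$ as in Definition 5.3 with $\boldsymbol F$ in place of $Z^{\boldsymbol x}$. Then the outputs of TENSOR and TENSORMOMENT satisfy*
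$$x\approx[\bar\psi(\boldsymbol F)],\qquad\theta=\mathbb E\,\bar\psi(\boldsymbol F)+\tilde O(n^{-1/2}).$$

*Proof.* Put $\delta_\alpha=\|\boldsymbol x_\alpha-\boldsymbol F(\omega_\alpha)\|+\|\Theta-\mathring\Theta\|$, so that $\|\delta\|_\infty\le\|\delta\|=\tilde O(1)$. Let $x'$ be the output of TENSOR on the inputs $[F_i]$ and $\mathring\Theta$. By Lemma A.1, all arguments of $\psi$ in both computations are uniformly $\tilde O(1)$. So there is $\Lambda=\tilde O(1)$ such that, for all $\alpha$,
$$|x_\alpha-x'_\alpha|\le\Lambda\Big(\delta_\alpha+\frac rn\sum_\beta\delta_\beta\Big)\le\Lambda\Big(\delta_\alpha+\frac{r\|\delta\|}{\sqrt n}\Big).$$
Thus $x\approx x'$, and $x'\approx[\bar\psi(\boldsymbol F)]$ by Lemma A.2. The scalar $\theta$ is the average coordinate of $x$. It differs from the average coordinate of $[\bar\psi(\boldsymbol F)]$ by at most $n^{-1/2}\|x-[\bar\psi(\boldsymbol F)]\|$. Now use (6) with $G=1$. ∎

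#### A.2.1 THE LIMIT IN AN ORTHONORMAL BASIS

Go through the MATMUL lines in order. *Retain* the line $My$ if $Z^y$ is outside the span in $L^2$ of the limiting inputs of earlier lines with symbol $M$. Let $M_1,\dots,M_K$ be the symbols of the retained lines. For the $k$th retained line, let $e_k$ be the normalized component of $Z^y$ orthogonal to that span. Then $\{e_k:M_k=M\}$ is an orthonormal basis for the span of the limiting inputs of $M$.

The map $Z^y\mapsto\hat Z^{My}$ preserves inner products, so it extends to a linear isometry on this span. Let $\zeta_k$ be the image of $e_k$ under the isometry for $M_k$. The $\zeta_k$ are centered, jointly Gaussian and orthonormal. They are therefore iid $\mathcal N(0,1)$, and they are independent of $Z^{\mathcal V}$. Set
$$\omega=(Z^{\mathcal V},\zeta_1,\dots,\zeta_K).$$

**Lemma A.4.** *Every $Z^x$ is tame, and $e_k$ is a tame function of $(Z^{\mathcal V},\zeta_1,\dots,\zeta_{k-1})$. Every MATMUL line satisfies $Z^{My}=\mathring MZ^y$, where $\mathring M$ is the linear map*
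$$\mathring MF=\sum_{j:\,M_j=M}\langle e_j,F\rangle\zeta_j+\sum_{j:\,M_j=M^\top}\langle\zeta_j,F\rangle e_j.\tag{7}$$

*Proof.* By induction on lines, $Z^x$ is a tame function of $Z^{\mathcal V}$ and of those $\zeta_j$ whose lines come no later than $x$. Indeed, $\bar\psi$ is polynomially bounded, $\hat Z$ is a linear combination of these $\zeta_j$, and $\dot Z$ is a linear combination of earlier variables. The claim about $e_k$ follows, because it is a linear combination of inputs introduced before the $k$th retained line.

By the isometry, the first sum in (7) at $F=Z^y$ is $\hat Z^{My}$. For the second sum, let $e$ and $\zeta$ be the columns listing the $e_j$ and $\zeta_j$ of symbol $M^\top$ whose lines come no later than $y$. In (5) we have $U=Re$ and $\hat U=R\zeta$ for a deterministic matrix $R$. It has full column rank, since the entries of $U$ and $e$ have the same span. Hence
$$\dot Z^{My}=e^\top R^\top(RR^\top)^+R\,\mathbb E[\zeta Z^y]=e^\top\mathbb E[\zeta Z^y].$$
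The later $\zeta_j$ are centered and independent of $Z^y$, so they contribute nothing to (7). ∎

#### A.2.2 READING AND RESAMPLING

Enlarge the probability space by standard Gaussian vectors $\eta^1,\dots,\eta^K\in\mathbb R^n$, independent of each other and of the initial data. We construct vectors $g^1,\dots,g^K$ and take
$$\omega_\alpha=\big((x_\alpha)_{x\in\mathcal V},g^1_\alpha,\dots,g^K_\alpha\big),\qquad\text{so that }[\zeta_k]=g^k.\tag{8}$$

Start with $W^{(0)}=W$ for all $W\in\mathcal W$. At step $k$, the vector $[e_k]$ is already determined by $\mathcal V,g^1,\dots,g^{k-1}$, by Lemma A.4. Let $q_k=[e_k]/\|[e_k]\|$, or the first coordinate vector if $[e_k]=0$. With $M=M_k$, put
$$g^k=\sqrt n\,M^{(k-1)}q_k,\tag{9}$$
$$M^{(k)}=M^{(k-1)}+n^{-1/2}(\eta^k-g^k)q_k^\top.\tag{10}$$
Set $(M^\top)^{(k)}=(M^{(k)})^\top$, and leave the other matrices unchanged. Since $M^{(k)}$ and $M^{(k-1)}$ agree on $q_k^\perp$, the step is undone by
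$$M^{(k-1)}=M^{(k)}(I-q_kq_k^\top)+n^{-1/2}g^kq_k^\top.\tag{11}$$

**Lemma A.5.** *The rows (8) are iid copies of $\omega$.*

*Proof.* We show by induction that, given $\mathcal V,g^1,\dots,g^k$, the matrices $W^{(k)}$ are independent and normalized Gaussian. This holds for $k=0$. For the step, condition on $\mathcal V,g^1,\dots,g^{k-1}$, which fixes $q_k$. The component along $q_k$ of each row of $M^{(k-1)}$ is independent of the rest of that row. Equation (9) records these components, and (10) replaces them by independent copies. So, conditionally, $g^k$ and the matrices $W^{(k)}$ are mutually independent, with standard and normalized Gaussian laws respectively. This proves the induction step. It also shows that $g^k$ is standard Gaussian and independent of $\mathcal V,g^1,\dots,g^{k-1}$, which gives the lemma. ∎

**Lemma A.6.** *Every MATMUL line satisfies $M[Z^y]\approx[Z^{My}]$.*

*Proof.* By (6), $\|[e_j]\|^2=n+\tilde O(\sqrt n)$, and so $\|[e_j]\|=\sqrt n+\tilde O(1)$. Using (6) again, for tame $F$ we get
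$$\sqrt n\,q_j\approx[e_j],\qquad q_j^\top[F]=\sqrt n\,\langle e_j,F\rangle+\tilde O(1).\tag{12}$$

The variable $Z^y$ is a fixed linear combination of the $e_k$ with $M_k=M$. By Lemma A.4, it suffices to prove $M[e_k]\approx[\mathring Me_k]$ for each such $k$. For $0\le j<k$, put
$$w_j=M^{(j)}[e_k],\qquad F_j=\zeta_k+\sum_{\substack{j<i<k\\M_i=M^\top}}\langle\zeta_i,e_k\rangle e_i.$$
Then $w_0=M[e_k]$. Also $F_0=\mathring Me_k$, because $\langle\zeta_i,e_k\rangle=0$ for $i\ge k$.

We prove $w_j\approx[F_j]$ by downward induction on $j$. By (9),
$$w_{k-1}=n^{-1/2}\|[e_k]\|\,g^k\approx g^k=[F_{k-1}].$$
Now suppose $w_j\approx[F_j]$ for some $1\le j<k$. There are three cases.

1. If $M_j\notin\{M,M^\top\}$, then $w_{j-1}=w_j$ and $F_{j-1}=F_j$.

2. If $M_j=M$, then $F_{j-1}=F_j$, and (10) gives
$$w_{j-1}-w_j=n^{-1/2}(g^j-\eta^j)\,\big(q_j^\top[e_k]\big).$$
The vector $n^{-1/2}(g^j-\eta^j)$ has norm $\tilde O(1)$ by Lemma A.1. The scalar factor is $\tilde O(1)$ by (12), since $\langle e_j,e_k\rangle=0$. Hence $w_{j-1}\approx w_j$.

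3. If $M_j=M^\top$, then the transpose of (11) at step $j$ gives
$$w_{j-1}=w_j-(q_j^\top w_j)\,q_j+n^{-1/2}\big([\zeta_j]^\top[e_k]\big)\,q_j.$$
The variable $e_j$ is independent of $\zeta_k$ and orthogonal to every other $e_i$ of symbol $M^\top$. So $\langle e_j,F_j\rangle=0$, and (12) gives $q_j^\top w_j=q_j^\top[F_j]+\tilde O(1)=\tilde O(1)$. Applying (6) and (12) to the last term, we obtain
$$w_{j-1}\approx[F_j]+\langle\zeta_j,e_k\rangle[e_j]=[F_{j-1}].$$

In each case $w_{j-1}\approx[F_{j-1}]$. ∎

### A.3 BASE CASE

Initial vectors satisfy $x=[Z^x]$ by (8). Initial scalars satisfy (IH) by Setup 5.2.

### A.4 INDUCTION STEP

TENSOR and TENSORMOMENT preserve (IH) by Lemma A.3. For MATMUL, the hypothesis $y\approx[Z^y]$, the norm bound (1), and Lemma A.6 give
$$My\approx M[Z^y]\approx[Z^{My}].$$
So (IH) holds throughout the program. Its statement about scalars is part 2 of Theorem 5.4. That statement involves only the original variables, so it also holds on the original probability space. Part 1 follows by applying part 2 to the program with one more TENSORMOMENT line. ∎

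## B PROOFS OF THEOREM 4.1 AND THEOREM 4.2

### B.1 PROOF OF THEOREM 4.1

**The Readout** We first check that the conditioning in LY meets our hypothesis. Their readout $v'$ is the projection of $v$ onto the orthogonal complement of the initial features $x^L(\xi)$, $\xi\in\mathcal X$, which makes $f_0=0$. Given these features, $\|v-v'\|^2$ is chi-squared with at most $|\mathcal X|$ degrees of freedom. Hence $v'\approx v$ by Lemma A.1.

**Initial Forward and Backward Passes** With readout $v$, the initial forward passes followed by the initial backward passes form a program, so (IH) holds for it.

By Definition 5.3, the variables $Z^{x^{l-1}(\xi)}$ depend only on the Gaussian family of $W^{l-1}$, or on the $Z^{h^1(\xi)}$ if $l=2$. The correction $\dot Z$ in a line of symbol $W^{l+1\top}$ is a linear combination of the $Z^{x^l(\xi)}$. So the $Z^{dh^l(\xi)}$ depend only on the families of $W^l$ and $W^{l+1\top}$, with $Z^v$ replacing the latter if $l=L$. Therefore
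$$(Z^{dh^l(\xi)})_\xi\ \text{ is independent of }\ (Z^{x^{l-1}(\xi)})_\xi.\tag{13}$$

**Nearby Weights** Call random weights $\tilde W^2,\dots,\tilde W^L$ *near* if $\|\tilde W^l-W^l_0\|_{\rm op}=\tilde O(n^{-1/2})$ for all $l$. Each forward or backward vector $\tilde y$, computed with near weights and readout $v'$, satisfies
$$\tilde y\approx y\approx[Z^y],\tag{14}$$
where $y$ is its counterpart in the initial program. This follows by induction along the passes. Coordinatewise operations are covered by Lemma A.3. For matrix products, use $\tilde M\tilde y-My=(\tilde M-M)\tilde y+M(\tilde y-y)$, together with $\|\tilde y\|=\tilde O(\sqrt n)$ and (1).

**Output Updates** Assume that, for all $s\le t$, the weights at time $s$ are near and $f_s=\mathring f_s+\tilde O(n^{-1/2})$. This is true for $t=0$. Then $\chi_s=\mathring\chi_s+\tilde O(n^{-1/2})$. By (14) and Lemma A.1, the entries of $Q_t(G^l_0,\dots,G^l_t)$ are uniformly $\tilde O(1)$. The update (2) therefore has Frobenius norm $\tilde O(n^{-1/2})$. So all weights on the segment from time $t$ to time $t+1$ are near, uniformly along the segment.

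The gradient of $f$ in $W^l$ is $n^{-1/2}dh^lx^{l-1\top}$. By the mean value theorem,
$$f_{t+1}(\xi)-f_t(\xi)=-\sum_{l=2}^L\frac1{n^2}\,\widetilde{dh}^l(\xi)^\top Q_t(G^l_0,\dots,G^l_t)\,\tilde x^{l-1}(\xi),$$
where tildes denote evaluation at a point of that segment. Each summand has the form of a TENSORMOMENT with $r=1$, and its vector arguments satisfy (14). By Lemma A.3 and (13), it equals the corresponding expectation in (3) up to $\tilde O(n^{-1/2})$. This completes the induction. ∎

### B.2 PROOF OF THEOREM 4.2

Take $v$ and the $h^1(\xi)$ as initial vectors, and $W^2_0$ as the only matrix. Then $h^2_0(\xi)=W^2_0x^1(\xi)$ is a MATMUL line. The vectors $x^1(\xi)$ and $dh^2_t(\xi)$ are TENSOR lines with $r=0$, and the scalars $f_t(\xi)$ and $\chi_t(\xi)$ are TENSORMOMENT lines. By (2),
$$h^2_{t+1}(\xi)=h^2_t(\xi)-\frac1nQ_t(G^2_0,\dots,G^2_t)\,x^1(\xi),$$
which is a TENSOR line with $r=1$. All these nonlinearities are pseudo-Lipschitz, so Theorem 5.4 gives the convergence and its rate.

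By induction, $Z^{h^2_t(\xi)}$ is a function of $Z^v$ and $(Z^{h^2_0(\xi')})_{\xi'}$, which are jointly independent of $(Z^{x^1(\xi')})_{\xi'}$. The last family can thus serve as the independent copy in ZTENSOR, and this gives (4). Finally, $\mathring f_0=0$ because $Z^v$ is centered and independent of $Z^{h^2_0(\xi)}$. ∎
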